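\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{theorem*}{Theorem}

\newcommand{\X}{\mathcal X}
\newcommand{\Hc}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\MF}{\operatorname{MF}}
\newcommand{\SMF}{\operatorname{SMF}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Sharp Rates for No-Regret Generation\\ from Semialgebraic Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

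\begin{abstract}
Li, Raman, and Tewari showed that classes of finite Littlestone dimension are no-regret generatable, that finite VC dimension is not enough, and that general classes attain essentially every rate. Their bounds do not cover standard parametric classes, such as polynomial threshold functions and neural networks, whose Littlestone dimension is infinite. We determine the worst-case rates for such classes. Every semialgebraic class admits deterministic anytime generators with \(O(\sqrt{T\log T})\) realizable mistakes and \(O(T^{2/3}\log^3T)\) agnostic regret. The exponents do not depend on the dimension, the degree, or the architecture, and they are optimal: quadratic threshold functions in twelve variables force \(\Omega(\sqrt{T\log T})\) mistakes and \(\Omega(T^{2/3}\log^{1/3}T)\) regret. The realizable bound extends to every class definable in an o-minimal structure, and these classes have agnostic regret \(O(T^{3/4}\log^2T)\).
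\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Kleinberg and Mullainathan \cite{KM24} showed that producing new examples of an unknown language can be possible even when identifying the language is not. Li, Raman, and Tewari \cite{LRT26} recently proposed a quantitative version of this task. In \emph{no-regret generation}, a generator outputs in every round an example that has not been demonstrated, and it never learns whether that example was valid. In the realizable setting it must make \(o(T)\) mistakes in \(T\) rounds. In the agnostic setting, each language may reject only \(o(T)\) more outputs than demonstrations.

They express the optimal mistake count \(\MF_T(\Hc)\) and the optimal regret \(\SMF_T(\Hc)\) through game trees. Their first open question is how to evaluate these quantities for concrete classes. Their general sufficient condition for no-regret generation is finite Littlestone dimension, which fails for every class containing the thresholds on a real interval. Finite VC dimension is not sufficient. So these results do not say whether a class of neural networks is no-regret generatable, or at what rate.

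\paragraph{Motivating example 1.}
Let the languages be the halfspaces of \(\R^n\). A deterministic online predictor can be made to err in every round. A generator can wait for two demonstrations and then output points of the segment between them, making at most two mistakes. Geometry can therefore allow generation when prediction is hopeless. This particular argument, however, needs convexity.

\paragraph{Motivating example 2.}
Now let the languages be the sets \(\{q\ge0\}\) with \(q\) quadratic. It is tempting to output small perturbations of the demonstrations. Suppose that the demonstrations fill a \(\sqrt T\times\sqrt T\) grid. Any finite set of points off the grid is covered by \(O(\sqrt T)\) open strips containing no demonstration, and the complement of a strip is in the class. A generator that stays off the grid therefore makes \(\Omega(\sqrt T)\) mistakes, however small its perturbations are. To do better it must guess grid points before they are demonstrated. Such guessing is a form of prediction, and infinite Littlestone dimension lets the adversary punish it repeatedly.

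\medskip
We show that perturbation and prediction can be combined so that the same rates hold for all semialgebraic classes, and that these rates are already necessary in degree two.

\subsection{Main contributions}

A class is \emph{semialgebraic} if its example space, its parameter space, and its membership relation are given by finitely many polynomial inequalities. Examples include polynomial threshold functions and ReLU networks of fixed architecture. A class is \emph{tame} if it is definable in an o-minimal structure, which also allows sigmoid and softmax units.

\begin{itemize}
\item \textbf{The realizable rate.} We find the worst-case mistake rate up to a constant factor.
\begin{theorem*}[Informal]
Every tame class satisfies \(\MF_T(\Hc)=O(\sqrt{T\log T})\). For quadratic threshold functions in at least eleven variables, \(\MF_T=\Theta(\sqrt{T\log T})\).
\end{theorem*}

\item \textbf{The agnostic rate.} We find the worst-case regret up to logarithmic factors. Its exponent is \(2/3\), whereas classes of finite Littlestone dimension have regret \(O(\sqrt{T\log T})\).
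\begin{theorem*}[Informal]
Every semialgebraic class satisfies \(\SMF_T(\Hc)=O(T^{2/3}\log^3T)\). For quadratic threshold functions in at least twelve variables, \(\SMF_T=\Omega(T^{2/3}\log^{1/3}T)\).
\end{theorem*}
For tame classes that are not semialgebraic we prove only \(O(T^{3/4}\log^2T)\).

\item \textbf{Countable example spaces.} The semialgebraic results hold over the real algebraic numbers. Both upper bounds also hold for ReLU networks with real weights and rational inputs.
\end{itemize}

The classes with prescribed rates in \cite{LRT26} are built for that purpose and have infinite VC dimension. Our results show that polynomial rates occur in a textbook class, and that the upper part of their spectrum contains no semialgebraic class. The constants in our upper bounds depend on the class, and we do not track them.

\subsection{Related work}

\paragraph{Mistake bounds for generation.}
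Kleinberg, Peale, and Reingold \cite{KPR26} proved a \(\log|\Hc|\) mistake bound for finite classes, using a weight-doubling rule of Joshi et al.\ \cite{J25}. We use that rule as a subroutine. For Littlestone dimension \(d\), the bounds of \cite{LRT26} are \(O(d\log T)\) mistakes and \(O(\sqrt{dT\log T})\) regret. Li and Tewari \cite{LT26} later gave black-box reductions from generation to online prediction. These bounds are all vacuous when the Littlestone dimension is infinite. Generation in metric spaces \cite{LRT26b} asks that outputs be separated from the demonstrations. That is a different requirement, and our results do not address it.

\paragraph{Definability and learning.}
Tame classes have finite VC dimension \cite{vdD98}. This fact has been applied to neural architectures \cite{K26} and to strategic classification \cite{F26}. We also rely on Basu's bound for definable arrangements \cite{Basu10} and on the definability of limit sets \cite{MS94,vdD05}.

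\paragraph{Online learning and discrete geometry.}
Our structural lemma enumerates the few examples at which a dimension drops, in the spirit of the experts of Ben-David, P\'al, and Shalev-Shwartz \cite{BPS09}. The agnostic generator borrows the ideas that abstention yields fast rates \cite{NZ20} and that experts can be chained across scales \cite{GG15}. Its covering argument uses Maurey's sampling method and the counting of order types \cite{GP86}. The set system inside our lower bound is a variant of the one used by Pach and Tardos \cite{PT13} to bound the size of \(\varepsilon\)-nets from below.

\section{Preliminaries}

\subsection{The generation game}

We use the model of \cite{LRT26}, except that the example space \(\X\) may be uncountable. Section~\ref{sec:countable} returns to countable spaces. Classes \(\Hc\subseteq\{0,1\}^{\X}\) are nonempty and UUS, meaning that every \(h\in\Hc\) has infinite support. Logarithms written \(\log\) are in base two.

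In round \(t\), the generator outputs \(\widehat x_t\notin\{x_1,\dots,x_{t-1}\}\). The adversary sees it and demonstrates \(x_t\notin\{x_1,\dots,x_{t-1}\}\). The regret against \(h\) is
\[
\Reg_T(h):=\sum_{t=1}^T\bigl(h(x_t)-h(\widehat x_t)\bigr).
\]
If \(h\) accepts every demonstration, we call it \emph{consistent}, and \(\Reg_T(h)\) is then the number of mistakes. The agnostic payoff is the maximum of \(\Reg_T(h)\) over \(\Hc\). The realizable payoff is the maximum over consistent \(h\), or zero if there is none. The minimax values of these payoffs over deterministic generators are \(\SMF_T(\Hc)\) and \(\MF_T(\Hc)\), respectively.

We use two facts from \cite{LRT26}. Their proofs do not use countability of \(\X\).
\begin{enumerate}
\item[(G1)] In either game, a deterministic adaptive adversary obtains at least the minimax value against every legal sequence of outputs (Theorems 3.1 and 4.1 there). Hence the value is at most \(R\) if some \emph{randomized} generator keeps the payoff at most \(R\) with positive probability against each such adversary.
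\item[(G2)] If the value is at most \(b(T)\) for all \(T\), where \(b\ge1\) is nondecreasing and unbounded, then one deterministic anytime generator guarantees \(4b(T)\) for all \(T\) (Theorems 3.3 and 4.2 there).
\end{enumerate}

We call \(\widehat x_{t+1}\) the \emph{reply} to \(x_t\), and we let the generator compute a reply to \(x_T\) as well. Replacing the outputs by the replies changes \(\Reg_T(h)\) by at most one.

\subsection{Semialgebraic and tame classes}

An expansion of the real field is \emph{o-minimal} if each of its definable subsets of \(\R\) is a finite union of points and intervals. The real field itself is o-minimal, and its definable sets are the semialgebraic sets. Its expansion by the exponential function is also o-minimal \cite{Wil96}.

\begin{definition}[Tame class]
A class \(\Hc=\{h_\theta:\theta\in\Theta\}\) on \(\X\subseteq\R^n\) is \emph{tame} if \(\X\), \(\Theta\), and \(\{(x,\theta):h_\theta(x)=1\}\) are definable in one o-minimal expansion of the real field. It is \emph{semialgebraic} if these sets are semialgebraic.
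\end{definition}

The finite members of a definable family have bounded size. So discarding the finite languages from a definable family leaves a definable family, and the UUS requirement is harmless. Our lower bounds concern the semialgebraic class
\[
\Qc_n:=\bigl\{x\mapsto\one\{q(x)\ge0\}:\ q\text{ is a polynomial on }\R^n,\ \deg q\le2,\ q\text{ is positive somewhere}\bigr\}.
\]

Let \(\K\) be the closure of \(\Hc\) in the product topology of \(\{0,1\}^{\X}\). It is compact, and it has the same restrictions to finite sets as \(\Hc\). A \emph{mixture} is a function \(f(x)=\int h(x)\,dp(h)\), where \(p\) is a Radon probability measure on \(\K\).

In all upper bounds, \(T\) is sufficiently large and implicit constants depend only on \(\Hc\).

\section{Pools and Substitutes}\label{sec:pools}

Given a finite history \(F\), we split \(\X\) into two parts. The first is a \emph{pool} of polynomial size, on which the generator can use methods for finite classes. Every point outside the pool has a sequence of \emph{substitutes}. For each language, the substitutes eventually share the label of the original point, except during a bounded number of stages of the history.

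\begin{lemma}[Pools and substitutes]\label{lem:pool}
Let \(\Hc\) be tame. There are constants \(c,k\), a set \(P(F)\subseteq\X\) for each finite \(F\subseteq\X\), and a sequence of distinct points \(\sigma_1(F,x),\sigma_2(F,x),\ldots\in\X\) for each \(x\notin P(F)\), with the following properties.
\begin{enumerate}
\item \(|P(F)|\le(2+|F|)^c\), and \(P(F)\subseteq P(F')\) whenever \(F\subseteq F'\).
\item Let \(F_0\subseteq F_1\subseteq\dots\subseteq F_B\) be finite and let \(h\in\K\). For all but at most \(k\) indices \(b\in\{1,\dots,B\}\), every \(x\in F_b\setminus P(F_{b-1})\) satisfies
\[
h(\sigma_j(F_{b-1},x))=h(x)\qquad\text{for all sufficiently large }j.
\]
\end{enumerate}
\end{lemma}

The substitutes of \(x\) approach \(x\) within all the strata that the history has already exposed. If the label of \(h\) jumps along this approach, then the parameter of \(h\) lies in a set of smaller dimension. This can happen only boundedly often.

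How large \(j\) must be depends on \(h\), and \(h\) is chosen after the outputs. The next lemma overcomes this with a minimax argument. It is the reason we work with the compact class \(\K\).

\begin{lemma}[Settlement]\label{lem:settle}
Let \(\Hc\) have finite VC dimension, let \(N\le2T\), and let \(\Phi(f)\) be a fixed finite linear combination of values of \(f\). Suppose that for every mixture \(f\) and every finite \(U\subseteq\X\) there are \(z_1,\dots,z_N\in\X\setminus U\) with
\[
\Phi(f)-\sum_{i=1}^Nf(z_i)\le R.
\]
Then there are independent, finitely supported random points \(Z_1,\dots,Z_N\), none of which takes any value with probability above \(T^{-3}\), such that with probability at least \(1-T^{-2}\),
\[
\max_{h\in\K}\Bigl(\Phi(h)-\sum_{i=1}^Nh(Z_i)\Bigr)\le R+1+O\bigl(\sqrt{N\log T}\bigr).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:pools}.

\section{Realizable No-Regret Generation}\label{sec:real}

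\subsection{An upper bound for tame classes}

\begin{theorem}\label{thm:real}
Every tame class satisfies \(\MF_T(\Hc)=O(\sqrt{T\log T})\). One deterministic anytime generator attains this rate.
\end{theorem}

Roughly, the generator refreshes its pool after every \(L\) demonstrations outside the pool. It answers demonstrations inside the pool by weight doubling, at a cost of \(O(\log T)\) mistakes per refresh. It answers the other demonstrations by substitutes, which fail on only \(O(L)\) of them. The two costs balance at \(L=\sqrt{T\log T}\). The proof is in Appendix~\ref{app:real}.

\subsection{Sharpness for quadratic threshold functions}

\begin{theorem}\label{thm:reallower}
For every \(n\ge11\), \(\MF_T(\Qc_n)=\Theta(\sqrt{T\log T})\).
\end{theorem}

The adversary presents about \(\sqrt{T/\log T}\) copies of a butterfly network, with one example for each wire. It demonstrates all of each copy except for one path. Outputs on the wires cost about \(\log T\) mistakes per copy, and a single quadratic witnesses these mistakes in all copies at once. All other outputs are covered by a few slabs, as in Motivating example 2. The proof is in Appendix~\ref{app:reallower}.

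\section{Agnostic No-Regret Generation}\label{sec:agn}

\subsection{Upper bounds}

\begin{theorem}\label{thm:agn}
Every semialgebraic class satisfies \(\SMF_T(\Hc)=O(T^{2/3}\log^3T)\). Every tame class satisfies \(\SMF_T(\Hc)=O(T^{3/4}\log^2T)\). In each case one deterministic anytime generator attains the rate.
\end{theorem}

The generator works in windows of \(D\) rounds. It defers some of its replies, and it chooses them by Lemma~\ref{lem:settle} once the window is over. The delay costs \(O(D)\) in total. For a semialgebraic class each window costs about \(\sqrt D\), and \(D+T/\sqrt D\) is smallest at \(D\approx T^{2/3}\).

The difficulty is to reach \(\sqrt D\) per window. Restarting an experts algorithm on each new pool gives only \(D^{2/3}\). The generator therefore also defers a random fraction of its replies inside each pool, and it later uses them to correct its own errors. The analysis requires competing with all mixtures simultaneously. This is affordable because, at accuracy \(\gamma\), a mixture can be described by about \(\gamma^{-2}\) bits shared by all pools and only about \(\gamma^{-1}\) further bits per pool. The proof is in Appendices~\ref{app:poolgame} and~\ref{app:agn}.

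\subsection{Sharpness for quadratic threshold functions}

\begin{theorem}\label{thm:agnlower}
For every \(n\ge12\), \(\SMF_T(\Qc_n)=\Omega(T^{2/3}\log^{1/3}T)\).
\end{theorem}

The adversary runs the realizable construction for \(D\) rounds on the zero set of a quadratic. A generator that often leaves this set has regret \(\Omega(D)\). Otherwise, a small perturbation of the quadratic adds \(\Omega(\sqrt{D\log D})\) mistakes and preserves all earlier ones. The adversary then repeats the construction on the new zero set. The proof is in Appendix~\ref{app:agnlower}.

\section{Countable Example Spaces}\label{sec:countable}

The results are not an effect of uncountability.

\begin{proposition}\label{prop:countable}
\begin{enumerate}
\item Let \(\Hc\) be a semialgebraic class defined with rational coefficients, such as \(\Qc_n\). Restricting its examples and parameters to real algebraic numbers gives a countable UUS class with the same values \(\MF_T\) and \(\SMF_T\).
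\item Let \(\X=\mathbb Q^n\), and fix \(\beta:\{-1,0,1\}^\kappa\to\{0,1\}\). Suppose that every member of a UUS class \(\Hc\) has the form \(\beta(\sgn\ell_1,\dots,\sgn\ell_\kappa)\), with real affine functions \(\ell_i\). Then \(\MF_T(\Hc)=O(\sqrt{T\log T})\) and \(\SMF_T(\Hc)=O(T^{2/3}\log^3T)\).
\end{enumerate}
\end{proposition}

The second part covers thresholded ReLU networks of fixed architecture: take one affine function for each unit and each activation pattern. The proof is in Appendix~\ref{app:countable}.

The example space cannot be an arbitrary subset of \(\R^n\). For a binary string or sequence \(u\), put
\[
e(u):=\sum_ju_j4^{-j}.
\]
If \(u\) is finite and \(\omega\) is at least as long as \(u\), then
\begin{equation}\label{eq:prefix}
4^{|u|}\,|e(\omega)-e(u)|\ \begin{cases}\le1/3,&\text{if \(u\) is a prefix of \(\omega\)},\\ \ge2/3,&\text{otherwise}.\end{cases}
\end{equation}
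So on the points \((e(u),4^{-|u|}/2)\), the quadratic languages \(\{(a,b):(a-e(\omega))^2\le b^2\}\) reproduce the path class of \cite[Appendix F]{LRT26}. That class forces a mistake in every round.

\section{Conclusion and Future Work}

Standard parametric classes are no-regret generatable although they are not online learnable. Over all semialgebraic classes, the worst-case exponents are exactly \(1/2\) in the realizable setting and \(2/3\) in the agnostic setting.

We leave three questions open. First, the worst-case agnostic exponent for tame classes lies between \(2/3\) and \(3/4\). Lemma~\ref{lem:cover} is the only step that needs polynomials. Second, our generators are not efficient, and the optimal dependence on the number of parameters is unknown. Third, our outputs are new in the sense of \cite{KM24,LRT26}, but they may lie very close to demonstrations. The rates for piecewise linear classes on \(\mathbb Z^n\) would require a different argument.

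\section*{AI Disclosure}
The results and text of this paper were produced by an AI system.

\appendix

\section{Proofs for Section~\ref{sec:pools}}\label{app:pools}

\subsection{Facts about definable sets}

We use the following results on o-minimal expansions of the real field.
\begin{enumerate}
\item[(O1)] \emph{Dimension} \cite[Chapter 4]{vdD98}. Definable sets have a dimension, with \(\dim\varnothing=-\infty\) and \(\dim(A\cup A')=\max\{\dim A,\dim A'\}\). If \(A\ne\varnothing\), then \(\dim(\overline A\setminus A)<\dim A\). For definable \(Z\subseteq A\times A'\), the set \(A_i\) of points of \(A\) whose fiber has dimension \(i\) is definable, and the part of \(Z\) above \(A_i\) has dimension \(\dim A_i+i\).

\item[(O2)] \emph{VC dimension} \cite[Chapter 5]{vdD98}. Every definable family has finite VC dimension. By the Sauer--Shelah lemma, it has polynomially many restrictions to a finite set.

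\item[(O3)] \emph{Arrangements} \cite[Theorem 2.1 and Lemma 3.1]{Basu10}. Fix finitely many definable families of subsets of \(\R^n\). The atoms of the Boolean algebra generated by any \(m\) of their members have \(O(m^n)\) connected components in total. Basu states this for families whose total space is closed. The general case follows because every definable set is a Boolean combination of closed definable sets.

\item[(O4)] \emph{Limits} \cite{MS94,vdD05}. The pointwise closure of a definable family is contained in a definable family.
\end{enumerate}

We recall how (O4) follows from the Marker--Steinhorn theorem. That theorem concerns o-minimal fields \(M\preceq M'\) in which every \(M\)-bounded element of \(M'\) is infinitely close to an element of \(M\). It says that the trace on \(M^n\) of an \(M'\)-definable set is \(M\)-definable. Such pairs form an elementary class. By compactness, finitely many formulas therefore define the traces of all members of a given family. Finally, each pointwise limit of a family over \(\R\) is the trace of a member whose parameter lies in an ultrapower of \(\R\).

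\subsection{Proof of Lemma~\ref{lem:pool}}

\begin{proof}
By (O4), there is a definable family \(\{g_y:y\in Y_0\}\subseteq\{0,1\}^\X\) containing \(\K\). Put \(k:=\dim Y_0\).

\emph{Strata.} Let \(Y\subseteq Y_0\) be nonempty and definable. Put \(C_0:=\X\), and recursively define
\begin{align*}
Y_i(x)&:=\{y\in Y:\ g_y|_{C_i}\text{ is discontinuous at }x\}\qquad(x\in C_i),\\
C_{i+1}&:=\{x\in C_i:\ \dim Y_i(x)=\dim Y\}.
\end{align*}
Suppose \(C_i\ne\varnothing\). Each discontinuity of \(g_y|_{C_i}\) lies in \(\overline A\setminus A\), where \(A\) is one of the two level sets of \(g_y|_{C_i}\). So these discontinuities form a set of dimension less than \(\dim C_i\). Computing the dimension of \(Z:=\{(x,y):x\in C_i,\ y\in Y_i(x)\}\) through both projections gives
\[
\dim C_{i+1}+\dim Y\le\dim Z<\dim C_i+\dim Y.
\]
Hence \(\dim C_{i+1}<\dim C_i\), and \(C_{n+1}=\varnothing\).

For \(x\in\X\), take the largest \(i\) with \(x\in C_i\), and write \(C_Y(x):=C_i\) and \(Y[x]:=Y_i(x)\). Then
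\begin{equation}\label{eq:drop}
\dim Y[x]<\dim Y,\qquad g_y|_{C_Y(x)}\text{ is continuous at \(x\) for every }y\in Y\setminus Y[x].
\end{equation}

\emph{Pools.} Let \(\mathcal Y(F)\) consist of the nonempty sets \(Y_0[u_1]\cdots[u_i]\) with \(0\le i\le k\) and \(u_1,\dots,u_i\in F\). Define
\[
C(F,x):=\bigcap_{Y\in\mathcal Y(F)}C_Y(x),\qquad P(F):=\{x\in\X:\ x\text{ is isolated in }C(F,x)\}.
\]
For \(x\notin P(F)\), let \(\sigma_j(F,x)\) be any sequence of distinct points of \(C(F,x)\) converging to \(x\).

Enlarging \(F\) shrinks \(C(F,x)\), so \(P\) is monotone. As \(Y\) ranges over \(\mathcal Y(F)\), there are at most \((n+1)(1+|F|)^k\) strata \(C_0,\dots,C_n\). Continuity and fiber dimension are definable conditions, so these strata belong to finitely many definable families, with parameters \(u_1,\dots,u_i\). The atom containing \(x\) in the algebra they generate is a subset of \(C(F,x)\). Thus each point of \(P(F)\) is a connected component of an atom. Now (O3) gives the first property.

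\emph{Exceptional indices.} Write \(h=g_y\). Process \(b=1,\dots,B\) in order, starting with \(Y:=Y_0\). We maintain that \(y\in Y\in\mathcal Y(F_{b-1})\) when index \(b\) is reached.

Suppose that the conclusion fails at \(b\), with witness \(x\in F_b\setminus P(F_{b-1})\). The substitutes of \(x\) converge to \(x\) inside \(C_Y(x)\), and infinitely many of them have a different label from \(x\). So \(y\in Y[x]\) by \eqref{eq:drop}. Replace \(Y\) by \(Y[x]\). Each replacement lowers the dimension and leaves \(Y\) nonempty. Hence there are at most \(k\) replacements, and the new set belongs to \(\mathcal Y(F_b)\).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:settle}}

\begin{proof}
Fix a finite set \(U\). In the space of continuous functions on \(\K\), let \(\mathcal C\) be the convex hull of the functions
\[
h\mapsto\Phi(h)-\sum_ih(z_i),\qquad z_1,\dots,z_N\notin U.
\]
We claim that \(\mathcal C\) meets the open convex set \(\mathcal O:=\{\psi:\max\psi<R+1\}\). Otherwise, Hahn--Banach gives a nonzero continuous linear functional \(\Lambda\) with \(\sup_{\mathcal O}\Lambda\le\inf_{\mathcal C}\Lambda\). The set \(\mathcal O\) is closed under subtracting nonnegative functions, so \(\Lambda\) is positive. After scaling, \(\Lambda\) is integration against a Radon probability measure, and \(\sup_{\mathcal O}\Lambda=R+1\). The corresponding mixture contradicts the hypothesis.

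Take a convex combination lying in \(\mathcal O\). Its marginals are finitely supported laws \(\mu_1,\dots,\mu_N\) on \(\X\setminus U\) with
\[
\Phi(h)-\sum_i\E_{z\sim\mu_i}h(z)<R+1\qquad\text{for all }h\in\K.
\]
Repeat this \(T^3\) times, each time adding the previous supports to \(U\), and average the resulting laws. The inequality persists, and every point now has mass at most \(T^{-3}\).

Draw \(Z_i\sim\mu_i\) independently. Symmetrization and the Sauer--Shelah lemma give
\[
\E\max_{h\in\K}\sum_i\bigl(\E h(Z_i)-h(Z_i)\bigr)=O\bigl(\sqrt{N\log T}\bigr).
\]
Changing one \(Z_i\) changes this maximum by at most one. By the bounded differences inequality, the maximum is \(O(\sqrt{N\log T})\) with probability at least \(1-T^{-2}\).
\end{proof}

\paragraph{Using the random points.}
Our generators use \(Z_1,Z_2,\dots\) in order and draw each one only when it is output. Unused points are drawn after the game, for the analysis. A given draw equals an earlier demonstration with probability at most \(T^{-2}\). So with probability at least \(1-1/T\), all draws output during the game are legal. If this event or any other high-probability event below fails, the generator continues with arbitrary legal outputs.

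\section{Proofs for Section~\ref{sec:real}}

\subsection{Proof of the realizable upper bound}\label{app:real}

\begin{theorem*}[Restatement of Theorem~\ref{thm:real}]
Every tame class satisfies \(\MF_T(\Hc)=O(\sqrt{T\log T})\). One deterministic anytime generator attains this rate.
\end{theorem*}

\begin{proof}
We divide the rounds into blocks. The pool of a block is \(P(F)\), where \(F\) is the set of free demonstrations from earlier blocks. A demonstration is \emph{free} if it lies outside the pool of its block.

For \(i\ge0\), \emph{phase} \(i\) consists of the free demonstrations numbered \(2^i,\dots,2^{i+1}-1\). Put \(L_i:=\lceil\sqrt{2^i\log T}\rceil\). A block ends as soon as it contains \(L_i\) free demonstrations of the current phase \(i\), or that phase is complete. The number of blocks is at most
\[
1+\sum_{i\le\log T}\lceil2^i/L_i\rceil=O\bigl(\sqrt{T/\log T}\bigr).
\]

\emph{Replies to demonstrations in the pool.} Here we use the rule of \cite{J25,KPR26}. At the start of a block with pool \(P\), give weight one to each restriction of \(\Hc\) to \(P\). There are \(T^{O(1)}\) such patterns. After a demonstration in \(P\), reply with an undemonstrated \(z\in P\) that is rejected by the least total weight. If \(P\) is exhausted, reply arbitrarily.

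When the next demonstration \(x\in P\) of the block arrives, delete the patterns that reject \(x\), and double the weights of the remaining patterns that reject \(z\). The point \(x\) was available when \(z\) was chosen. So the deleted weight is at least the added weight, and the total never increases. A consistent \(h\) is never deleted, and its weight doubles for each rejected reply except possibly the last. Hence it rejects \(O(\log T)\) of these replies per block, and \(O(\sqrt{T\log T})\) in total.

\emph{Replies to free demonstrations.} Reply arbitrarily to the first one. Suppose that phase \(i\) has just been completed, and let \(S\) be its set of \(2^i\) demonstrations. For \(x\in S\), let \(F_x\) be the set defining the pool of the block of \(x\). Apply Lemma~\ref{lem:pool} to the sets \(F\) at the block boundaries. For every \(h\in\K\),
\[
\limsup_{j\to\infty}\sum_{x\in S}\bigl(h(x)-h(\sigma_j(F_x,x))\bigr)\le kL_i.
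\]
By the reverse Fatou lemma, the same holds for every mixture. For large \(j\), the substitutes also avoid any given finite set. Using each substitute twice, we obtain the hypothesis of Lemma~\ref{lem:settle} with
\[
\Phi(f)=2\sum_{x\in S}f(x),\qquad N=2^{i+1},\qquad R=2kL_i+1.
\]
Use the resulting points \(Z_1,\dots,Z_N\) as the replies to the free demonstrations of phase \(i+1\).

A consistent \(h\) has \(\Phi(h)=N\). So, with probability at least \(1-T^{-2}\), every consistent \(h\) rejects only \(O(\sqrt{2^i\log T})\) of these points. Summing over \(i\le\log T\) gives \(O(\sqrt{T\log T})\).

The total failure probability is \(O(1/T)\). Facts (G1) and (G2) complete the proof.
\end{proof}

\subsection{Proof of the realizable lower bound}\label{app:reallower}

For use in the agnostic setting, we allow the generator to \emph{pass}, that is, to give no output in a round. Outputs are always counted with multiplicity.

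\begin{lemma}[Butterfly adversary]\label{lem:butterfly}
Let \(n\ge11\) and \(m\ge1\). There is an adversary on \(\R^n\) that stops within \(2m4^m\) rounds and has the following guarantee. If the generator passes at most \(m4^m/4\) times, then some polynomial of degree at most two is positive at every demonstration and negative at \(m2^m/32\) or more outputs.
\end{lemma}

\begin{proof}
\emph{The network.} A \emph{node} is a pair \((u,v)\) of binary strings with \(|u|+|v|=m\). A \emph{wire} is a pair \((u,v)\) of nonempty binary strings with \(|u|+|v|=m+1\). It joins \((u^-,v)\) to \((u,v^-)\), where the superscript deletes the last bit. The four wires with a common value of \((u^-,v^-)\) form a \emph{switch}, which is a copy of \(K_{2,2}\). There are \(m2^{m-1}\) switches.

To \emph{set} a switch is to keep one of its two perfect matchings and discard the other. Once all switches are set, the kept wires form \(2^m\) disjoint paths. Each path runs from some node \((\varnothing,\omega')\) to some node \((\omega,\varnothing)\). It consists exactly of the wires \((u,v)\) such that \(u\) is a prefix of \(\omega\) and \(v\) is a prefix of \(\omega'\).

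\emph{The embedding.} Write a point of \(\R^n\) as \(x=(\varrho,c,c')\), with \(c,c'\in\R^3\). Call \(\varrho\in\R^{n-6}\) its \emph{label}, and write \((\tau,a)\in\R\times\R^4\) for the first five coordinates of \(\varrho\). Let \(c(u)\) be the coefficient vector of the polynomial \(16^{|u|}(t-e(u))^2\) in the basis \(1,t,t^2\). The \emph{row} with label \(\varrho\) is the copy of the network in which wire \((u,v)\) is the point \((\varrho,c(u),c(v))\). Distinct wires give distinct points.

For \(\theta\in\R^4\), define
\[
q_\theta(x):=\langle c,(1,\phi_1,\phi_2)\rangle+\langle c',(1,\phi_3,\phi_4)\rangle-\tfrac13,\qquad\text{where }\phi:=\tau\theta-a.
\]
This is a quadratic polynomial in \(x\). Suppose that
\begin{equation}\label{eq:zoom}
\tau\theta-a=\bigl(e(\omega),e(\omega)^2,e(\omega'),e(\omega')^2\bigr).
\end{equation}
By \eqref{eq:prefix}, on this row we have \(q_\theta\le\frac29-\frac13<0\) at the wires of the path \((\omega,\omega')\), and \(q_\theta\ge\frac49-\frac13>0\) at all other wires.

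\emph{The strategy.} The adversary plays \(2^m\) rows in turn and reserves one path in each. It maintains a nonempty open set \(\Theta\subseteq\R^4\), initially \(\R^4\). For every \(\theta\in\Theta\), the polynomial \(q_\theta\) is negative on the reserved paths and positive on all other wires of completed rows.

For a new row, choose a label such that \(\tau\Theta-a\supseteq[0,1]^4\) and no earlier output or demonstration has this label. This is possible because every sufficiently large \(\tau\) admits a suitable \(a\).

Next, set the switches one at a time, using two rounds for each. Call the first of the two rounds \emph{decisive}. If the output in the decisive round is a wire of an unset switch in the current row, set that switch so that the wire is kept. Otherwise set any unset switch. In the two rounds, demonstrate the two discarded wires.

When all switches are set, reserve the kept path that carries the most decisive outputs. Demonstrate all remaining wires of the row that are off this path. Then shrink \(\Theta\) to a small neighborhood of the solution of \eqref{eq:zoom} for this path. This restores the invariant. A row takes at most \(m2^{m+1}\) rounds, so the total is at most \(2m4^m\).

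\emph{Counting mistakes.} Let \(M\) be the largest number of outputs at which a polynomial of degree at most two can be negative while being positive at all demonstrations. There are \(m4^m/2\) decisive rounds, and hence at least \(m4^m/4\) decisive outputs.

First consider decisive outputs that are wires. They cannot belong to a later row, by the choice of labels. Those in an earlier row lie on its reserved path, since all its other wires have been demonstrated. Those in the current row are kept, since the discarded wires of all previously set switches have been demonstrated. At least a \(2^{-m}\) fraction of the latter lie on the reserved path. Taking \(q_\theta\) with \(\theta\) in the final set \(\Theta\), we see that at most \(2^mM\) decisive outputs are wires.

For the other outputs, consider four coordinate projections \(\pi\): onto \(\varrho\), onto \(c\), onto \(c'\), and onto the pair of last coordinates of \(c\) and \(c'\). Let \(G_\pi\) be the set of values of \(\pi\) on the wires of all rows. These sets have sizes \(2^m\), \(2^{m+1}-2\), \(2^{m+1}-2\), and \(m\). The last projection records the two string lengths. So a point \(x\) with \(\pi(x)\in G_\pi\) for all four projections is a wire.

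For each \(\pi\), choose a linear functional \(\ell\) that is injective on the finite set consisting of \(G_\pi\) and the projected outputs. The outputs with \(\pi(x)\notin G_\pi\) are covered by \(|G_\pi|+1\) slabs \(\{\alpha<\ell(\pi(x))<\alpha'\}\), with \([\alpha,\alpha']\) disjoint from \(\ell(G_\pi)\). The quadratic \((\ell(\pi(x))-\alpha)(\ell(\pi(x))-\alpha')\) shows that each slab contains at most \(M\) outputs. There are at most \(5\cdot2^m+m\le7\cdot2^m\) slabs. Therefore \(m4^m/4\le8\cdot2^mM\), as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reallower}]
Take the largest \(m\) with \(2m4^m\le T\), and run this adversary. Let \(q\) be the resulting polynomial. Fill the remaining rounds with fresh points of the nonempty open set \(\{q>0\}\). Then \(\one\{q\ge0\}\in\Qc_n\) is consistent, so
\[
\MF_T(\Qc_n)\ge m2^m/32=\Omega(\sqrt{T\log T}).
\]
Theorem~\ref{thm:real} gives the matching upper bound.
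\end{proof}

\section{Proofs for Section~\ref{sec:agn}}

\subsection{The pool game}\label{app:poolgame}

We first study an auxiliary game with integer parameters \(1\le B\le D\le T\), where \(D\ge2\), and a real parameter \(\lambda\in(0,1/2]\). It has \(B\) blocks and at most \(D\) steps in total. At the start of block \(b\), the adversary announces a pool \(P_b\subseteq\X\) of size at most \((2+2T)^c\), with \(c\) from Lemma~\ref{lem:pool}. A step \(s\) of the block proceeds as follows.
\begin{enumerate}
\item The adversary announces a nonempty set \(A_s\subseteq P_b\).
\item The generator proposes \(z_s\in A_s\).
\item An independent coin \(\xi_s\in\{0,1\}\) is revealed, with \(\Pr(\xi_s=0)=\lambda\).
\item The adversary chooses \(y_s\in A_s\).
\end{enumerate}
Let \(S_b\) be the set of all points \(y_s,z_s\) from block \(b\), and let \(b(s)\) be the block of step \(s\). For a mixture \(f\), put \(M_b(f):=\max_{S_b}f\) and
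\[
\Gamma(f):=\sum_s\Bigl(f(y_s)-\xi_sf(z_s)-(1-\xi_s)M_{b(s)}(f)\Bigr).
\]
This is the regret against \(f\) if every proposal with \(\xi_s=0\) is replaced, in hindsight, by the best point of its block.

\begin{proposition}\label{prop:game}
If \(\Hc\) is semialgebraic, the generator can ensure with probability at least \(1-T^{-2}\) that all mixtures \(f\) satisfy
\[
\Gamma(f)\le O\bigl((B/\lambda+\sqrt D)\log^3T\bigr).
\]
If \(\Hc\) is tame, the same holds with the bound \(O(\sqrt{BD}\log^2T)\).
\end{proposition}

An \emph{expert} \(g\) assigns to each block index \(b\) and each possible pool \(P\) a function \(P\to[0,1]\). Within a block, \(g(x)\) denotes the value of the function assigned to that block. Put
\[
R(g):=\sum_s\bigl(\xi_sg(z_s)-g(y_s)\bigr).
\]
The proof of the proposition uses one lemma about competing with experts and one about approximating mixtures by experts.

\begin{lemma}[Experts with abstention]\label{lem:experts}
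Let \(\G_1,\dots,\G_J\) be finite families of experts, and put \(K_j:=\ln(2JT^2|\G_j|)\). The generator can ensure with probability at least \(1-T^{-2}\) that
\[
R(g)\le\min\bigl\{K_j/\lambda,\ 2\sqrt{K_jD}\bigr\}\qquad\text{for all \(j\) and all }g\in\G_j.
\]
\end{lemma}

\begin{proof}
Put \(\eta_j:=\min\{1/2,\sqrt{K_j/D}\}\), and treat the families as disjoint. Each \(g\in\G_j\) has two weights \(u_g\) and \(v_g\), both initially \(1/(2J|\G_j|)\). The total weight \(W\) is initially one. Propose a point \(z\in A_s\) minimizing
\[
\Psi(z):=\sum_j\sum_{g\in\G_j}(\lambda u_g+\eta_jv_g)\,g(z).
\]
After the step, put \(r:=\xi g(z)-g(y)\). Multiply \(u_g\) by \((1-\lambda)^{-r}\) and \(v_g\) by \(\exp(\eta_jr-\eta_j^2)\).

Let \(r':=\xi g(z)/(1-\lambda)-g(y)\), so that \(r'\ge r\). Convexity of exponentials on \([0,1]\) gives
\[
(1-\lambda)^{-r}\le\Bigl(1+\frac{\lambda\xi g(z)}{1-\lambda}\Bigr)\bigl(1-\lambda g(y)\bigr)\le1+\lambda r'.
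\]
Since \(\ln(1+t)\ge t-t^2\) for \(|t|\le1/2\), we also have \(\exp(\eta_jr-\eta_j^2)\le1+\eta_jr'\). So \(W\) increases by at most
\[
\frac{\xi\Psi(z)}{1-\lambda}-\Psi(y)\le\Bigl(\frac{\xi}{1-\lambda}-1\Bigr)\Psi(z).
\]
The right side has conditional mean zero. Hence the final weight has expectation at most one, and it is at most \(T^2\) with probability at least \(1-T^{-2}\).

On this event, \(R(g)\ln\frac1{1-\lambda}\le K_j\) and \(\eta_jR(g)-\eta_j^2D\le K_j\). The first inequality gives \(R(g)\le K_j/\lambda\). The second gives \(R(g)\le2\sqrt{K_jD}\) when \(K_j\le D/4\). For larger \(K_j\), that bound follows from \(R(g)\le D\).
\end{proof}

A family of experts is a \emph{\(\gamma\)-cover} if the following holds. For all pools \(P_1,\dots,P_B\), all subsets \(S_b\subseteq P_b\) of total size at most \(2D\), and every mixture \(f\), one expert of the family is within \(\gamma\) of \(f\) at every point of every \(S_b\).

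\begin{lemma}[Covering mixtures]\label{lem:cover}
Let \(1/(4T)\le\gamma\le1\). If \(\Hc\) is semialgebraic, there is a \(\gamma\)-cover \(\G\) with
\[
\log|\G|=O\bigl((B\gamma^{-1}+\gamma^{-2})\log^2T\bigr).
\]
If \(\Hc\) is tame, there is one with \(\log|\G|=O(B\gamma^{-2}\log^2T)\).
\end{lemma}

\paragraph{Proof idea.}
A mixture is close to the average of about \(\gamma^{-2}\) hypotheses. We reconstruct all of them approximately from one shared list of about \(\gamma^{-1}\) examples. In each block the expert then needs only the position of this list relative to the pool, and there are few possible positions.

\begin{proof}
Put \(S:=\bigcup_bS_b\), which we may assume is nonempty. On \(S\), the mixture \(f\) is the mean of a finitely supported random \(h\in\Hc\).

For a tame class, Hoeffding's inequality shows that \(f\) is within \(\gamma\) on \(S\) of an average of \(O(\gamma^{-2}\log T)\) hypotheses. Fix an enumeration of the \(T^{O(1)}\) patterns on each possible pool. An expert lists that many pattern indices for each block and predicts their average. This gives the stated size.

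Now let \(\Hc\) be semialgebraic. There are a fixed vector of monomials \(\varphi:\X\to\R^\nu\) and a fixed function \(\beta\) such that every \(h\in\Hc\) has the form
\[
h(x)=\beta\bigl(\sgn\langle w_1,\varphi(x)\rangle,\dots,\sgn\langle w_\kappa,\varphi(x)\rangle\bigr).
\]
Put \(r:=\lceil4(\kappa\nu+1)/\gamma\rceil\).

\emph{Reconstruction.} Let \(w\in\R^\nu\) and \(V=(v_1,\dots,v_r)\in S^r\). Define \(w^V\) as the vector \(u\) of least Euclidean norm such that, for each \(i\), the value \(\langle u,\varphi(v_i)\rangle\) is \(\ge1\), \(=0\), or \(\le-1\) according as \(\langle w,\varphi(v_i)\rangle\) is positive, zero, or negative. A large multiple of \(w\) is feasible.

The optimality conditions express \(w^V\) as a combination of the vectors \(\varphi(v_i)\) of tight constraints, with the appropriate signs. By Carath\'eodory's theorem for cones, we may take the combination over a set \(I\) of at most \(\nu\) indices whose vectors are linearly independent. Deleting a constraint outside \(I\) then leaves the optimum unchanged. Moreover,
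\begin{equation}\label{eq:basis}
w^V=A_I^\top(A_IA_I^\top)^{-1}\epsilon,
\end{equation}
where \(A_I\) has rows \(\varphi(v_i)\), \(i\in I\), and \(\epsilon\in\{-1,0,1\}^I\) lists the corresponding signs. If \(I\) is empty, then \(w^V=0\). Call \((I,\epsilon)\) the \emph{code} of \(w\) relative to \(V\).

Among any \(r+1\) points, at most \(\nu\) receive the wrong sign from the reconstruction based on the other \(r\). So if \(v_1,\dots,v_r,x\) are independent with a common law on \(S\), then \(w^V\) and \(w\) give different signs at \(x\) with probability at most \(\nu/r\). Let \(h^V\) be obtained from \(h\) by replacing each \(w_i\) by \(w_i^V\). The minimax theorem for finite games now gives a random \(V\in S^r\), independent of \(h\), such that
\[
\Pr\bigl(h^V(x)\ne h(x)\bigr)\le\kappa\nu/r\qquad\text{for every }x\in S.
\]

Draw \(V\) and independent copies \(h_1,\dots,h_{r^2}\) of \(h\), and put \(\widetilde f:=r^{-2}\sum_ih_i^V\). The average of the \(h_i(x)\) has standard deviation at most \(1/r\). So for each \(x\in S\),
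\[
\E|\widetilde f(x)-f(x)|\le\frac{\kappa\nu+1}r\le\frac\gamma4.
\]
Thus \(|\widetilde f(x)-f(x)|\le\gamma\) with probability at least \(3/4\). By Hoeffding's inequality and a union bound over \(S\), the pointwise median of some \(O(\log T)\) functions of this form is within \(\gamma\) of \(f\) on all of \(S\).

\emph{Counting.} Fix a pool \(P\). The \emph{table} of a matrix \(A\in\R^{r\times\nu}\) is the array of signs of
\[
\varphi(x)^\top A_I^\top\operatorname{adj}(A_IA_I^\top)\,\epsilon,
\]
over all \(x\in P\), all sets \(I\) of at most \(\nu\) rows, and all \(\epsilon\in\{-1,0,1\}^I\). These expressions are \(T^{O(1)}\) polynomials of degree at most \(2\nu\) in the \(r\nu\) entries of \(A\). Warren's bound \cite{War68,GJ95} says that \(M\) polynomials of degree at most \(\delta\) in \(\ell\) variables realize at most \((8e\delta M)^\ell\) vectors of signs in \(\{-1,0,1\}^M\). Hence \(P\) has \(T^{O(r)}\) tables. Fix an enumeration of them for each possible pool.

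By \eqref{eq:basis}, the restriction of \(\widetilde f\) to \(P_b\) is determined by two things: the \(\kappa r^2\) codes of the sampled vectors, and the table on \(P_b\) of the matrix with rows \(\varphi(v_i)\). The codes do not depend on \(b\). So \(O(r^2\log T+Br\log T)\) bits specify \(\widetilde f\) on all the pools.

Let an expert consist of \(O(\log T)\) such specifications and predict their median. A table index that is out of range is read as the first table. This family is a \(\gamma\)-cover of the stated size.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
In block \(b\), write \(\Delta(x):=M_b(f)-f(x)\), which lies in \([0,1]\) for \(x\in S_b\). Then
\[
\Gamma(f)=\sum_s\bigl(\xi_s\Delta(z_s)-\Delta(y_s)\bigr).
\]
We decompose \(\Delta\) into nonnegative multiples of experts.

Put \(J:=\lceil\log D\rceil\) and \(\gamma_j:=2^{-j}\) for \(0\le j\le J\). Let \(\mathcal A_j\) consist of all rules of the form \(a(x)=m_b-g(x)\) in block \(b\), where \(g\) belongs to a \((\gamma_j/2)\)-cover and \(m_1,\dots,m_B\in\gamma_j\mathbb Z\cap[0,1]\). Write \(t_+:=\max\{t,0\}\). For \(j\ge1\), let \(\G_j\) consist of the experts obtained by clipping
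\[
\frac{(a-3\gamma_j)_+-(a'-3\gamma_{j-1})_+}{6\gamma_j},\qquad a\in\mathcal A_j,\ a'\in\mathcal A_{j-1},
\]
to \([0,1]\). Run the strategy of Lemma~\ref{lem:experts} with these families, and suppose that its conclusion holds.

Fix a mixture \(f\). For each \(j\), some \(a_j\in\mathcal A_j\) is within \(\gamma_j\) of \(\Delta\) on every \(S_b\). On these sets,
\[
\Delta-8\gamma_j\le a_{j-1}-3\gamma_{j-1}\le\Delta-4\gamma_j\le a_j-3\gamma_j\le\Delta-2\gamma_j.
\]
So the functions \(\Delta_j:=(a_j-3\gamma_j)_+\) satisfy
\[
\Delta_0=0,\qquad0\le\Delta_j-\Delta_{j-1}\le6\gamma_j,\qquad0\le\Delta-\Delta_J\le4\gamma_J.
\]
Clipping therefore has no effect on these sets, and \(\Delta_J=\sum_{j=1}^J6\gamma_jg_j\) there, for some \(g_j\in\G_j\). Consequently,
\[
\Gamma(f)\le4\gamma_JD+\sum_{j=1}^J6\gamma_jR(g_j)\le4+6\sum_{j=1}^J2^{-j}\min\bigl\{K_j/\lambda,\ 2\sqrt{K_jD}\bigr\}.
\]

For a semialgebraic class, Lemma~\ref{lem:cover} gives \(K_j=O((B2^j+4^j)\log^2T)\). If \(2^j\le B\), the first term of the minimum makes the summand \(O(B\lambda^{-1}\log^2T)\). If \(2^j>B\), the second term makes it \(O(\sqrt D\log T)\). For a tame class, \(K_j=O(B4^j\log^2T)\), and every summand is \(O(\sqrt{BD}\log T)\). There are \(O(\log T)\) summands.
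\end{proof}

\subsection{Proof of the agnostic upper bound}\label{app:agn}

\begin{theorem*}[Restatement of Theorem~\ref{thm:agn}]
Every semialgebraic class satisfies \(\SMF_T(\Hc)=O(T^{2/3}\log^3T)\). Every tame class satisfies \(\SMF_T(\Hc)=O(T^{3/4}\log^2T)\). In each case one deterministic anytime generator attains the rate.
\end{theorem*}

\paragraph{Proof idea.}
We sort the demonstrations by the dyadic time scale \(L\) at which they entered the pool, and we run one pool game for each scale. At scale \(L\), the generator defers about \(\rho\) replies in every \(L\) rounds. Substitutes then fail for only \(O(\rho)\) deferred replies per scale. The term \(B/\lambda\) of Proposition~\ref{prop:game} equals \(D/\rho\) at every scale.

\begin{proof}
Let \(\rho\) and \(D\) be powers of two with \(T^{1/4}\le\rho\le D/4\) and \(D\le T\), to be fixed later. Divide the rounds into windows of length \(D\). An incomplete last window contributes at most \(D\) to the regret, so we consider only complete windows.

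\emph{Debts.} The generator may \emph{defer} a reply, which creates a debt. At the end of a window, it \emph{settles} the debts of that window by assigning a random point to each. Whenever it defers a reply, it uses that round to output the point of the oldest settled unpaid debt. If there is none, it outputs an arbitrary legal point.

The number of unpaid debts increases only when all unpaid debts belong to the current window. So this number never exceeds \(D\).

\emph{Scales.} Fix a window and number its demonstrations \(x_1,\dots,x_D\). Let \(F_t\) consist of \(x_1,\dots,x_t\) and the proposals made in response to them, as described below. Thus \(F_0=\varnothing\) and \(|F_t|\le2t\). For a power of two \(L\), put \(t_L:=L\lfloor(t-1)/L\rfloor\). An \emph{\(L\)-block} is a maximal interval on which \(t_L\) is constant. We have
\[
P(\varnothing)=P(F_{t_D})\subseteq P(F_{t_{D/2}})\subseteq\dots\subseteq P(F_{t_{2\rho}}).
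\]
For each \(L\in\{2\rho,4\rho,\dots,D/2\}\), run a pool game with \(B=D/L\) and \(\lambda=\rho/L\). Its blocks are the \(L\)-blocks. The pool of the block containing \(t\) is
\[
P(F_{t_L})\setminus P(F_{t_{2L}}),
\]
which is known when the block starts. Each demonstration \(x_t\) falls into exactly one of three cases.
\begin{enumerate}
\item If \(x_t\in P(\varnothing)\), reply arbitrarily.
\item If \(x_t\notin P(F_{t_{2\rho}})\), defer the reply.
\item Otherwise \(x_t\) lies in the current pool of exactly one scale \(L\). If that game has a pending step \(s\), complete it with \(y_s:=x_t\). Then start a new step \(s'\), with \(A_{s'}\) the set of undemonstrated points of the pool. Reply with the proposal \(z_{s'}\) if \(\xi_{s'}=1\), and defer if \(\xi_{s'}=0\). If the pool is exhausted, start no step and reply arbitrarily.
\end{enumerate}
At the end of an \(L\)-block, complete any pending step of scale \(L\) with \(y_s:=z_s\).

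These are legal plays of the pool games. Every demonstration of scale \(L\), except the first in its block, equals \(y_s\) for its own step \(s\). By a Chernoff bound, a given \(L\)-block creates more than \(2\rho\) debts of scale \(L\) with probability at most \(e^{-\rho/3}\). Assume that this never happens, and that the bound of Proposition~\ref{prop:game} holds at every scale. Write \(\Gamma_L\) for that bound at scale \(L\).

\emph{Settlement.} Define
\[
\Phi(f):=\sum_{t=1}^Df(x_t)-\sum_s\xi_sf(z_s),
\]
where the second sum runs over the steps of all scales. We verify the hypothesis of Lemma~\ref{lem:settle}, with one point for each debt of the window.

Fix a mixture \(f\), and give each debt an \emph{anchor}. For a debt from case 2, the anchor is the demonstration itself. For a debt of scale \(L\) in block \(b\), the anchor is a point of \(S_b\) at which \(f\) is largest. Since \(0\le f\le1\), the definition of \(\Gamma\) gives
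\begin{equation}\label{eq:anchors}
\Phi(f)-\sum_{\text{debts}}f(\text{anchor})\le|P(\varnothing)|+\sum_L\bigl(D/L+\Gamma_L\bigr).
\end{equation}

We now replace the anchors by substitutes. Consider a debt created at time \(t\). Put \(L':=2\rho\) if it comes from case 2, and \(L':=2L\) if it has scale \(L\). In both cases its anchor \(x\) satisfies
\[
x\in F_{t_{L'}+L'}\setminus P(F_{t_{L'}}).
\]
Assign to this debt the substitutes \(\sigma_j(F_{t_{L'}},x)\).

For each value of \(L'\), apply Lemma~\ref{lem:pool} to the chain \(F_0\subseteq F_{L'}\subseteq F_{2L'}\subseteq\dots\subseteq F_D\). Every \(h\in\K\) has at most \(k\) exceptional \(L'\)-blocks, and each of them contains at most \(4\rho\) debts with this value of \(L'\). There are at most \(\log D\) values of \(L'\). Hence
\[
\limsup_{j\to\infty}\sum_{\text{debts}}\bigl(h(\text{anchor})-h(j\text{-th substitute})\bigr)\le4k\rho\log D\qquad\text{for every }h\in\K.
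\]
By the reverse Fatou lemma, the same bound holds with \(f\) in place of \(h\). For large \(j\), the substitutes avoid any given finite set. Together with \eqref{eq:anchors}, this gives the hypothesis of Lemma~\ref{lem:settle} with
\[
R:=|P(\varnothing)|+\sum_L\bigl(D/L+\Gamma_L\bigr)+4k\rho\log D+1.
\]
Settle the debts with the resulting points \(Z_i\). With probability at least \(1-T^{-2}\), every \(h\in\Hc\) satisfies
\[
\Phi(h)-\sum_ih(Z_i)\le R':=R+O\bigl(\sqrt{D\log T}\bigr).
\]

\emph{Total regret.} There are at most \(T\) pairs of a window and a scale, and at most \(T\) blocks over all scales. So the total failure probability is \(O(1/T)+Te^{-\rho/3}<1\). Suppose that no failure occurs. Every proposal with \(\xi_s=1\) is output, and so are all but at most \(D\) of the points \(Z_i\). Every other reply has \(h\ge0\). Summing over the windows gives
\[
\max_{h\in\Hc}\Reg_T(h)\le1+2D+\frac TD\,R'.
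\]

For a semialgebraic class, \(\Gamma_L=O((D/\rho+\sqrt D)\log^3T)\). Taking \(\rho=\Theta(\sqrt D)\) gives \(R'=O(\sqrt D\log^4T)\). Taking \(D=\Theta(T^{2/3}\log^2T)\) then gives regret \(O(T^{2/3}\log^3T)\).

For a tame class, \(\Gamma_L=O(DL^{-1/2}\log^2T)\), so \(R'=O((D\rho^{-1/2}+\rho)\log^2T)\). Taking \(\rho=\Theta(T^{1/2})\) and \(D=\Theta(T^{3/4})\) gives regret \(O(T^{3/4}\log^2T)\).

Facts (G1) and (G2) complete the proof.
\end{proof}

\subsection{Proof of the agnostic lower bound}\label{app:agnlower}

\begin{theorem*}[Restatement of Theorem~\ref{thm:agnlower}]
For every \(n\ge12\), \(\SMF_T(\Qc_n)=\Omega(T^{2/3}\log^{1/3}T)\).
\end{theorem*}

\begin{proof}
Take the largest \(m\) with \(2m8^m\le T\), and write points of \(\R^n\) as \((x,y)\in\R^{n-1}\times\R\). The adversary plays at most \(2^m\) windows. It maintains a polynomial \(g(x,y)=y+Q(x)\) with \(\deg Q\le2\), starting from \(Q=0\). After \(i\) windows, \(g\) is positive at every demonstration, nonzero at every output, and negative at \(im2^m/32\) or more outputs.

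In the next window, run the adversary of Lemma~\ref{lem:butterfly} on \(\R^{n-1}\). When it demonstrates \(x\), demonstrate \((x,-Q(x))\). This point lies on the surface \(\{g=0\}\), so it differs from all demonstrations of earlier windows. Report an output \((x,y)\) on the surface as the output \(x\), and report any other output as a pass. The reported outputs are legal, because projection is injective on the surface.

Suppose first that there are more than \(m4^m/4\) passes. The hypotheses \(h_+:=\one\{g\ge0\}\) and \(h_-:=\one\{-g\ge0\}\) belong to \(\Qc_n\), and
\[
h_++h_-=1+\one\{g=0\}.
\]
No point from an earlier window lies on the surface, and every demonstration of this window does. So at the end of the window, the regrets against \(h_+\) and \(h_-\) sum to the number of passes. One of them exceeds \(m4^m/8\), and the adversary stops.

Otherwise, let \(q\) be the polynomial given by Lemma~\ref{lem:butterfly}. Replace \(Q\) by \(Q+\varepsilon q+\varepsilon'\), where \(\varepsilon>0\) is small and \(\varepsilon'>0\) is much smaller. At the finitely many points played where \(g\) was nonzero, its sign is unchanged. At a point played on the old surface, the new \(g\) is negative if \(q<0\) and positive otherwise. This restores the invariant.

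If all \(2^m\) windows end in the second way, then \(\one\{g\ge0\}\) accepts every demonstration and rejects at least \(m4^m/32\) outputs.

In either case, some hypothesis has regret at least \(m4^m/32\) after at most \(2m8^m\) rounds. In the remaining rounds the adversary plays \(x_t=\widehat x_t\), which changes no regret. Finally, \(m4^m=\Theta(T^{2/3}\log^{1/3}T)\).
\end{proof}

\section{Proofs for Section~\ref{sec:countable}}\label{app:countable}

\begin{proof}[Proof of Proposition~\ref{prop:countable}]
\emph{Part 1.} For fixed integers \(T\) and \(m\), each of the statements \(\MF_T\le m\) and \(\SMF_T\le m\) is a first-order sentence about ordered fields. Its quantifiers are
\[
\exists\widehat x_1\,\forall x_1\cdots\exists\widehat x_T\,\forall x_T\,\forall\theta,
\]
restricted to legal moves and parameters. The real algebraic numbers form an elementary substructure of \(\R\), by Tarski's theorem. So these sentences have the same truth value in both fields. The same applies, for every \(N\), to the sentence saying that each language has at least \(N\) points. Hence the restricted class is UUS.

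\emph{Part 2.} The proofs of Theorem~\ref{thm:real} and of the semialgebraic case of Theorem~\ref{thm:agn} use only three properties of \(\Hc\): finite VC dimension, the representation by signs in Lemma~\ref{lem:cover}, and the conclusion of Lemma~\ref{lem:pool}. The first two hold here. We verify the third directly.

Call a subset of \(\mathbb Q^n\) an \emph{\(F\)-flat} if it is \(\mathbb Q^n\) or the rational affine span of a subset of \(F\). Let \(C(F,x)\) be the intersection of the \(F\)-flats containing \(x\), and let \(P(F)\) be the set of \(x\) with \(C(F,x)=\{x\}\). The map \(P\) is monotone. Each point of \(P(F)\) is the intersection of at most \(n\) proper \(F\)-flats, each spanned by at most \(n\) points. So \(P(F)\) has polynomial size. For \(x\notin P(F)\), let the substitutes be distinct points converging to \(x\) along a rational line in \(C(F,x)\).

Every pointwise limit of signs of affine functions is the sign of the first nonzero value in some list of \(n+1\) affine functions, or zero if all of them vanish. To see this, view affine functions as linear functionals on \(\R^{n+1}\), normalize them, pass to a convergent subnet, and repeat on the kernel of the limit. Hence each \(h\in\K\) is determined by the signs of \(\kappa(n+1)\) affine functions.

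Suppose that index \(b\) is exceptional for \(h\), with witness \(x\in F_b\). Then one of these functions \(\ell\) vanishes at \(x\) but not on all of \(C(F_{b-1},x)\). Otherwise every sign would eventually agree with its value at \(x\). It follows that \(x\) is outside the affine span of \(F_{b-1}\cap\{\ell=0\}\). So the dimension of this span increases when \(F_{b-1}\) is replaced by \(F_b\). This happens at most \(n+1\) times for each \(\ell\). The conclusion of Lemma~\ref{lem:pool} therefore holds with \(k=\kappa(n+1)^2\).
\end{proof}

\end{document}
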